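\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\acq}{\mathrm{acq}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\logit}{\operatorname{logit}}

\title{On Credible Item-Acquiring Mechanisms:\\ When a Collector Needs Commitment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a collector who acquires some of an owner's $k$ items on the basis of her report and an appraiser's noisy scores. The collector cannot commit, so each decision must be optimal under his posterior. We call such mechanisms credible. The Ranking Mechanism of Shan et al.\ is credible but not incentive compatible. We determine when some credible mechanism, with any message space, approaches the omniscient reward. Suppose that the items are i.i.d., the owner does not see the scores, the score matrix is positive with linearly independent rows, and there are no ties at the quality bar. Suppose also that the owner is uninformed with an arbitrarily small positive probability. Then the regret against an informed owner and the expected gain from lying can both be $o(k)$ if and only if the Score-Only Mechanism acquires no more often than the omniscient mechanism. If it acquires strictly less often, a shortlist achieves regret $O(\sqrt k)$ with exponentially small gain. If it acquires everything, the owner's report is asymptotically worthless, however weak the appraiser is. For two quality levels, we find the optimal asymptotic reward exactly. Linear regret also arises when the owner is surely informed. With two qualities, a symmetric binary appraiser, and $o(k)$ gain, it is unavoidable at low bars if more than half of the items are good, and avoidable at every bar if fewer than half are.
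\end{abstract}

\section{Introduction}
The party who knows most about a collection of goods is often the one who wants all of them accepted. Shan, Zhang, Zhang, and Wang \cite{shan} model this conflict as the item-acquiring problem. An owner knows the qualities of her items and maximizes the expected number that a collector acquires. The collector wants the items above a quality bar, sees a noisy score for each, and makes no payments.

With many items, a collector who can commit has an easy remedy. He fixes how many items he will take, lets the owner choose them, and ignores the scores. This loses only $O(\sqrt k)$ over $k$ items. It may, however, oblige him to take items that he believes to be bad, or to refuse items that he believes to be good. Many collectors cannot keep such a promise.

\emph{Author rankings in peer review.} A conference may ask authors to rank their own submissions \cite{su}. A chair who then holds a ranking and a set of reviews will weigh one against the other and accept the papers that look good enough.

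\emph{Nominations.} A funding agency may ask a university to name its best proposals, and also send every proposal to referees. If the referees contradict the nominations, the panel will stop trusting the nominations.

The Ranking Mechanism of \cite{shan} describes this kind of collector. It computes each item's expected quality given the ranking and the scores, and compares it with the bar. A two-item example in \cite{shan} shows that it is not incentive compatible. This leaves open whether the fault lies with rankings, with the small number of items, or with Bayesian decisions themselves. We call a mechanism \emph{credible} if all its decisions are optimal under the posterior, and we ask what credible mechanisms can achieve with arbitrary messages and many items.

\subsection{Our Contribution}
We consider i.i.d.\ items and a positive score matrix with linearly independent rows, and we exclude ties at the bar. Let $p$ be the probability that an item is above the bar. Let $\alpha_0$ be the probability that an item is acquired by the Score-Only Mechanism (SOM), which ignores the owner. We allow the owner to be uninformed with probability $\varepsilon$, so that $\varepsilon=0$ is the model of \cite{shan}. Reward and regret are measured against an informed owner.

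Our main result, Theorem~\ref{thm:main}, holds for every fixed $\varepsilon\in(0,\frac12]$:
\begin{quote}
Credible mechanisms can make both the regret and the owner's expected gain from lying $o(k)$ if and only if $\alpha_0\le p$.
\end{quote}
For necessity, we show that in \emph{every} credible mechanism the owner can force the SOM decisions on all but $O(\sqrt{k\log(1/\varepsilon)})$ items. She reports blindly, the scores expose this, and the collector cannot help using them. For sufficiency, we give a Shortlist Mechanism. When $\alpha_0<p$, its regret is $O(\sqrt k)$ and the gain from lying is $e^{-\Omega(k)}$.

When $\alpha_0>p$, we bound the reward by a single-item persuasion program. For two quality levels and any number of scores, a Coded Mechanism attains this bound with $o(k)$ gain. In contrast, for small $\varepsilon$, showing the scores to the owner before she reports always restores regret $O(\sqrt k)$, with exact incentive compatibility. So does dismissing the appraiser.

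Finally, we show that commitment can be worth $\Omega(k)$ even when $\varepsilon=0$. On some instances, credible mechanisms with $o(k)$ gain remove only an arbitrarily small fraction of the regret of SOM. For two qualities and a symmetric binary appraiser, their regret is linear at low bars if $p>\frac12$, and can be $O(\sqrt k)$ at every bar if $p<\frac12$.

Our impossibility results cover both exact and approximate incentive compatibility. Except under disclosure, our constructions are only approximately incentive compatible, with the gain averaged over the qualities.

\subsection{Related work}
Linking decisions by a quota is due to Jackson and Sonnenschein \cite{js}. A credible and incentive-compatible mechanism is a cheap-talk equilibrium \cite{cs} in which the sender has transparent motives \cite{lr}. The closest earlier result is that of Chakraborty and Harbaugh \cite{ch}: rankings of symmetric issues can be communicated in equilibrium, and they reveal almost everything when the issues are many. Their receiver has no information of his own. Jain \cite{jain} studies a dynamic setting in which the receiver gets no feedback. Our criterion says when the efficiency found in \cite{ch} survives an appraiser.

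It is known that a receiver's information can hinder communication \cite{is}. Arieli, Gradwohl, and Smorodinsky \cite{ags} characterize the equilibria that survive an infinitesimal private signal when there is a single binary state. We treat many items and signals of any strength. Here the scores also act together as a test of the report.

Our use of entropy descends from the reputation bounds of Fudenberg and Levine \cite{fl} and Gossner \cite{gossner}. Their decisions are sequential, so the chain rule bounds the total prediction error. Each of our decisions depends on all the other scores, which calls for a different argument. It uses leave-one-out beliefs, known in coding theory as extrinsic information \cite{ru}. Our upper bound is a constrained form of Bayesian persuasion \cite{kg}. The Coded Mechanism uses Wyner--Ziv binning \cite{wz} and a likelihood encoder \cite{scp}. Le Treust and Tomala \cite{lt} use such binning for a sender who can commit, whereas we use it to deter a sender who cannot.

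\section{Credible Mechanisms}
An owner has $k$ items. Their qualities $\vec v=(v_1,\dots,v_k)$ are drawn independently from a distribution $d$ with finite support $V$. Item $i$ independently receives a score $s_i$ from a finite set $S$ with probability $r(v_i,s_i)$. Write $\pi(v,s)=d(v)r(v,s)$. The collector earns $v_i-t$ if he acquires item $i$, where $t$ is the quality bar. Let $p=\Pr[v>t]$. Unless stated otherwise, we assume that
\begin{itemize}
\item[(A1)] $r(v,s)>0$ for all $v$ and $s$;
\item[(A2)] the rows of the matrix $R=[r(v,s)]$ are linearly independent;
\item[(A3)] $t\notin V$, $0<p<1$, and $E[v\,|\,s]\ne t$ for every score $s$.
\end{itemize}
With probability $\varepsilon\in[0,\frac12]$, independently of the items, the owner is \emph{uninformed}. Otherwise she is \emph{informed} and knows $\vec v$. She sends a message $m$ without seeing the scores $\vec s$, and she maximizes the expected number of acquired items.

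A mechanism consists of a finite message set, a randomized reporting rule for each kind of owner, and acquiring probabilities $x_i(m,\vec s)$. Every message is sent with positive probability; deleting unused messages only removes deviations. Let $P$ be the resulting joint law. The mechanism is \emph{credible} if, for all $i$, $m$, and $\vec s$,
\[
x_i(m,\vec s)=\begin{cases}1,& E_P[v_i\,|\,m,\vec s]>t,\\ 0,& E_P[v_i\,|\,m,\vec s]<t.\end{cases}
\]
In our constructions the collector rejects at ties, so the reporting rules determine the mechanism.

The \emph{gain} of a mechanism is the most by which either kind of owner can raise her expected number of acquired items by changing her reporting rule. The expectation is over qualities and scores, and zero gain is incentive compatibility. The \emph{reward} is the collector's expected payoff given that the owner is informed. The \emph{regret} is the omniscient reward $kE[\max(v-t,0)]$ minus the reward. For fixed $\varepsilon$, the \emph{credible value} $\CV$ is the supremum of $\limsup_k(\text{reward}/k)$ over sequences of credible mechanisms with gain $o(k)$. Implicit constants depend only on the instance and on the fixed parameters of a construction.

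For a distribution $a$ on $V$, let
\[
R_a(s)=\sum_v a(v)r(v,s),\qquad G_a(s)=\sum_v (v-t)a(v)r(v,s),
\]
\[
\val(a)=\sum_s\max(G_a(s),0),\qquad \acq(a)=\sum_{s:\,G_a(s)\ge0}R_a(s).
\]
These last two quantities are the reward and the largest acquiring probability of a rational collector who holds belief $a$ before seeing the score.

{\bf The Score-Only Mechanism (SOM) \cite{shan}.} Item $i$ is acquired if and only if $G_d(s_i)>0$. This mechanism is credible and has zero gain. Its acquiring rate is $\alpha_0=\acq(d)$.

In any mechanism, let $a_i=P(v_i=\cdot\,|\,m,\vec s_{-i})$ be the \emph{leave-one-out belief} about item $i$. Given $v_i$, the score $s_i$ is independent of $(m,\vec s_{-i})$. Hence
\begin{equation}\label{eq:bayes}
P(v_i=v\,|\,m,\vec s)=\frac{a_i(v)r(v,s_i)}{R_{a_i}(s_i)},
\end{equation}
and a credible collector follows the sign of $G_{a_i}(s_i)$. We write $a$ for the leave-one-out belief of a uniformly random item.

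Our first lemma says that if the collector's observations are not too surprising, then the qualities he imputes to the items must look typical next to the scores.

\begin{lemma}\label{lem:kl}
Let $Q$ be any law of $(m,\vec s)$, and define
\[
\hat\nu(v,s)=\frac1k\sum_i E_Q\bigl[\mathbf 1\{s_i=s\}\,P(v_i=v\,|\,m,\vec s)\bigr].
\]
Then $k\,\KL(\hat\nu\,\|\,\pi)\le \KL\bigl(Q(m,\vec s)\,\|\,P(m,\vec s)\bigr)$.
\end{lemma}

\begin{proof}
Extend $Q$ by drawing $\vec v$ from $P(\cdot\,|\,m,\vec s)$. This does not change its divergence from $P$. Dropping $m$ cannot increase the divergence, and under $P$ the pair $(\vec v,\vec s)$ has law $\pi^{\otimes k}$. The divergence from a product law is at least the sum of the divergences of the $k$ marginals. These marginals average to $\hat\nu$, so convexity finishes the proof.
\end{proof}

\begin{theorem}\label{thm:blind}
Let $\varepsilon>0$. In every credible mechanism, given that the owner is uninformed,
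\[
E\|a-d\|^2=O\bigl(\sqrt{\log(1/\varepsilon)/k}\bigr),
\]
and the decisions differ from those of SOM on $O(\sqrt{k\log(1/\varepsilon)})$ items in expectation. Consequently, the expected number of items acquired from an informed owner is at least
$\alpha_0k-O(\sqrt{k\log(1/\varepsilon)})-\gain$.
\end{theorem}

\begin{proof}
Let $Q$ be the law of $(m,\vec s)$ for an uninformed owner, and put $\eta=\sqrt{\log(1/\varepsilon)/k}$. Since $P\ge\varepsilon Q$, Lemma~\ref{lem:kl} and Pinsker's inequality give $\hat\nu=\pi+O(\eta)$.

Under $Q$, the score $s_i$ has law $R_d$ and is independent of $a_i$. Let $\rho(s)=R_a(s)/R_d(s)$. By \eqref{eq:bayes}, $\hat\nu(v,s)=r(v,s)E[a(v)/\rho(s)]$. Hence, by (A1),
\[
E[a(v)/\rho(s)]=d(v)+O(\eta)\qquad\text{for all }v,s.
\]
Multiplying by $r(v,s')/R_d(s')$ and summing over $v$ gives $E[\rho(s')/\rho(s)]=1+O(\eta)$. We add the same equation with $s$ and $s'$ exchanged, and subtract $2$:
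\[
E\left[\frac{(\rho(s)-\rho(s'))^2}{\rho(s)\rho(s')}\right]=O(\eta).
\]
The function $\rho$ is bounded above and has mean $1$ under $R_d$. Therefore $E\|R_a-R_d\|^2=O(\eta)$, and (A2) gives $E\|a-d\|^2=O(\eta)$.

By (A3), $G_a(s)$ has the sign of $G_d(s)$ for every $s$ whenever $a$ lies in a fixed neighborhood of $d$. By Markov's inequality, the expected number of items whose belief is outside this neighborhood is $O(k\eta)$. The last claim holds because an informed owner can use the uninformed owner's rule.
\end{proof}

Thus SOM is an outside option for the owner, whatever the collector intends. This suggests the following program over distributions of a belief $a$:
\begin{equation}\label{eq:program}
C=\max\bigl\{E[\val(a)]\ :\ E[a]=d,\ \ E[\acq(a)]\ge\alpha_0\bigr\}.
\end{equation}
The maximum exists because $\val$ is continuous, $\acq$ is upper semicontinuous, and $a\equiv d$ is feasible. Let $F$ be the quantile function of $d$, and let
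\[
W(\alpha)=\int_{1-\alpha}^1(F(u)-t)\,du .
\]
This is the most that an item can earn if it is acquired with probability $\alpha$. The function $W$ is concave, Lipschitz, and strictly decreasing on $[p,1]$. Its maximum $W(p)$ is the omniscient reward per item.

\begin{theorem}\label{thm:upper}
Let $\varepsilon>0$. Then $\CV\le C$. If $\alpha_0>p$, then $C\le W(\alpha_0)<W(p)$, and every credible mechanism has reward at most
$kW(\alpha_0)+O(\sqrt{k\log(1/\varepsilon)}+\gain)$.
\end{theorem}

\begin{proof}
Under $P$ we have $E[a]=d$, the collector's payoff per item is $E[\val(a)]$, and the acquiring rate is at most $E[\acq(a)]$. Both $\val$ and $\acq$ are continuous at $d$. So by Theorem~\ref{thm:blind}, these three relations hold up to $o(1)$ given an uninformed owner. By subtraction, they hold up to $o(1)$ given an informed owner. If the gain is $o(k)$, the informed owner's acquiring rate is at least $\alpha_0-o(1)$. Every weak limit point of the laws of $a$ given an informed owner is therefore feasible in \eqref{eq:program}. This proves $\CV\le C$.

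Now let $\alpha_0>p$. A feasible solution of \eqref{eq:program} describes a rule that earns $E[\val(a)]$ and acquires with probability $E[\acq(a)]\ge\alpha_0$. Hence $C\le W(\alpha_0)$. Finally, by concavity, a mechanism that acquires at rate $\bar\alpha$ from an informed owner has reward at most $kW(\bar\alpha)$, and Theorem~\ref{thm:blind} bounds $\bar\alpha$ from below.
\end{proof}

\section{Asymptotically Optimal Mechanisms}
We now show that the outside option is the only obstacle to the omniscient reward. To break ties in her ranking, the informed owner draws a number $U_i$ uniformly from $\{u\in(0,1):F(u)=v_i\}$ for each item. The $U_i$ are then independent and uniform on $(0,1)$. Her \emph{best $K$ items} are those with the largest $U_i$. Let $Y$ be the $(K+1)$-st largest $U_i$.

\begin{lemma}\label{lem:top}
Condition on the set $T$ of the best $K$ items, on $Y=y$, and on $\vec s_{-i}$. If $i\in T$, then $U_i$ is uniform on $(y,1)$. If $i\notin T$, then $U_i=y$ with probability $O(1/(k-K))$, and otherwise $U_i$ is uniform on $(0,y)$.
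\end{lemma}

\begin{proof}
Given also the item $j$ with $U_j=y$, the other numbers are independent and uniform on the stated intervals, so $\vec s_{-i}$ says nothing more about $U_i$. Before the scores are seen, $j$ is uniform outside $T$. By (A1), the likelihoods of $\vec s_{-i}$ under two choices of $j$ differ by a bounded factor.
\end{proof}

{\bf The Shortlist Mechanism (SM).} Fix $\alpha\in[p,1)$ and let $K=\lceil\alpha k\rceil$. A message is a set $T$ of $K$ items. Fix a small $\delta>0$, and call $Y$ \emph{central} if $|Y-(1-\alpha)|\le\delta$. By Hoeffding's inequality, there is $\zeta>0$ such that $\Pr[Y\text{ is not central}]\le e^{-3\zeta k}$ for large $k$. The report depends on which of three events occurs.
\begin{itemize}
\item[$B$:] The owner is uninformed, or an independent coin with success probability $e^{-\zeta k}$ succeeds. She names a uniformly random set.
\item[$H$:] $B$ fails and $Y$ is central. She names her best $K$ items.
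\item[$O$:] $B$ fails and $Y$ is not central. She names a uniformly random set.
\end{itemize}

A collector who believes $H$ will take the shortlist, and one who believes $B$ will follow SOM. The difficulty is that an undecided collector may take more items than either. The next lemma shows that the owner cannot aim for indecision without a much larger risk of disbelief. Its proof is a chain argument in the spirit of Erd\H{o}s \cite{erdos}.

\begin{lemma}\label{lem:window}
Fix $w,c,\beta>0$ and two scores $s^-,s^+$. Let $T$ contain $\Omega(k)$ items. Suppose that $\Lambda(\vec s)$ rises by at least $c$ whenever the score of an item in $T$ changes from $s^-$ to $s^+$. Then, uniformly in $\vec v$,
\[
\Pr\bigl[|\Lambda|\le w\,\big|\,\vec v\bigr]\le\beta\Pr\bigl[\Lambda<-w\,\big|\,\vec v\bigr]+e^{-\Omega(k)}.
\]
\end{lemma}

\begin{proof}
Take the most frequent quality in $T$. Let $J$ consist of the items of $T$ that have this quality and a score in $\{s^-,s^+\}$. Except with probability $e^{-\Omega(k)}$, its size $\ell$ is $\Omega(k)$. Condition on $J$ and on the scores outside $J$. The scores in $J$ can be generated by ordering $J$ uniformly at random and giving $s^+$ to the first $X$ items. Here $X\sim\mathrm{Bin}(\ell,\theta)$ is independent of the order, and $\theta$ is one of finitely many constants in $(0,1)$.

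Condition on the order too. Then $\Lambda$ is a function of $X$ that grows by at least $c$ per step. So $|\Lambda|\le w$ holds on an interval of at most $h=\lfloor 2w/c\rfloor+1$ values of $X$, and $\Lambda<-w$ to the left of this interval. Put $h'=\lceil 2h/\beta\rceil$. Consecutive binomial probabilities have ratio $\theta(\ell-x)/((1-\theta)(x+1))$. Hence there is $\xi>0$ with the following property for large $k$: two values that lie within $2\xi\ell$ of $\theta\ell$, and within $h+h'$ of each other, have probabilities within a factor of $2$.

If the interval contains a point within $\xi\ell$ of $\theta\ell$, its probability is at most $2h/h'\le\beta$ times that of the $h'$ values to its left. Otherwise its probability is $e^{-\Omega(k)}$ by Hoeffding's inequality.
\end{proof}

Let $d^+$ and $d^-$ be the laws of $v_i$ given $U_i>1-\alpha$ and given $U_i<1-\alpha$. Call $\alpha\in[p,1)$ \emph{safe} if $G_{d^+}(s)>0$ for all $s$. This means that an item known only to lie in the top $\alpha$-quantile is worth acquiring at every score. The rate $p$ is safe, and so is every rate slightly above a safe rate.

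\begin{theorem}\label{thm:sm}
Let $\alpha>\alpha_0$ be safe and let $\varepsilon\in[0,\frac12]$. For small enough $\delta$ and all large $k$, SM has gain $e^{-\Omega(k)}$ and reward at least $kW(\alpha)-O(\sqrt k)$.
\end{theorem}

\begin{proof}
\emph{The collector's response.} By Lemma~\ref{lem:top}, the law of $v_i$ given $(H,T,\vec s_{-i})$ is within $O(\delta+1/k)$ of $d^+$ if $i\in T$, and of $d^-$ otherwise. Since $\alpha\ge p$, the law $d^-$ is supported below $t$. So for small $\delta$ and every $\vec s$, the quantity $E[v_i-t\,|\,H,T,\vec s]$ is positive on $T$, negative outside $T$, and bounded away from zero. Given $B$, the posterior is that of SOM.

Let $\beta=(\alpha-\alpha_0)/2$. Call $\vec s$ \emph{regular} if $\Pr[Y\text{ is not central}\,|\,\vec s]\le e^{-2\zeta k}$ and SOM acquires at most $K-\beta k$ items. This property does not involve $T$. By the inequalities of Markov and Hoeffding, it fails with probability $e^{-\Omega(k)}$. For regular $\vec s$ we have $P(O,T,\vec s)\le e^{-\zeta k}P(B,T,\vec s)$. Define
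\[
\Lambda=\log\frac{P(H,T,\vec s)}{P(B,T,\vec s)} .
\]
There is thus a constant $w$ such that, for regular $\vec s$, the collector acquires exactly $T$ if $\Lambda>w$ and follows SOM if $\Lambda<-w$. For all $T$ and $\vec s$, the number of acquired items is at most
\begin{equation}\label{eq:count}
K+k\,\mathbf 1\{|\Lambda|\le w\}-\beta k\,\mathbf 1\{\Lambda<-w\}+2k\,\mathbf 1\{\vec s\text{ is not regular}\}.
\end{equation}

\emph{Deviations.} Since $d^+\ne d$, (A2) provides scores with $R_{d^+}(s^+)>R_d(s^+)$ and $R_{d^+}(s^-)<R_d(s^-)$. Let $i\in T$, and let $b$ be the law of $v_i$ given $(H,T,\vec s_{-i})$. Changing $s_i$ from $s^-$ to $s^+$ raises $\Lambda$ by
\[
\log\frac{R_b(s^+)}{R_d(s^+)}-\log\frac{R_b(s^-)}{R_d(s^-)} .
\]
This exceeds a positive constant because $b$ is close to $d^+$. By Lemma~\ref{lem:window}, the first three terms of \eqref{eq:count} have total expectation at most $K+e^{-\Omega(k)}$ for every $\vec v$ and $T$. The last term does not depend on $T$. Hence no reporting rule yields more than $K+e^{-\Omega(k)}$ items.

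\emph{The prescribed report.} Let $\mathcal E$ be the event that the fraction of scores $s^+$ in $T$ is at least the midpoint of $R_d(s^+)$ and $R_{d^+}(s^+)$. Given $H$, $T$, and $Y$, these scores are independent, with law within $O(\delta)$ of $R_{d^+}$. Given $B$ and $T$, they are independent with law $R_d$. Therefore
\[
P(H,\Lambda\le w)\le P(H,\mathcal E^c)+e^wP(B,\mathcal E)=e^{-\Omega(k)}.
\]
So with probability $1-e^{-\Omega(k)}$, the collector acquires exactly the best $K$ items of an informed owner. Her gain is thus $e^{-\Omega(k)}$. The uninformed owner is indifferent among all messages by symmetry. Finally, the set of the best $K$ items and the set $\{i:U_i>1-\alpha\}$ are nested, and their sizes differ by $O(\sqrt k)$ in expectation. The second set earns $kW(\alpha)$.
\end{proof}

\begin{theorem}\label{thm:main}
Assume (A1)--(A3) and fix $\varepsilon\in(0,\frac12]$. The credible value equals the omniscient reward per item if and only if $\alpha_0\le p$. Moreover:
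\begin{enumerate}
\item If $\alpha_0<p$, regret $O(\sqrt k)$ is attainable with gain $e^{-\Omega(k)}$.
\item If $\alpha_0\in[p,1)$ is safe, then $\CV=W(\alpha_0)$.
\item If $\alpha_0=1$, then $\CV=E[v]-t$, the reward per item of SOM.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first item, apply Theorem~\ref{thm:sm} with $\alpha=p$. For the second, apply it with $\alpha\downarrow\alpha_0$ to get $\CV\ge W(\alpha_0)$. This includes the case $\alpha_0=p$. If $\alpha_0>p$, Theorem~\ref{thm:upper} gives $\CV\le W(\alpha_0)<W(p)$. If $\alpha_0=1$, SOM attains this bound.
\end{proof}

\begin{example}
In the instance on which the Ranking Mechanism fails \cite[Theorem 7]{shan}, SOM acquires at the two highest scores, and $\alpha_0=0.19615<0.203=p$. So with many items, a shortlist approaches the omniscient reward on that instance.

Next, let $V=S=\{0,1\}$ and $p=\frac12$, and let each score be correct with probability $0.51$. At the bar $t=0.52$ we have $\alpha_0=0$ and $\CV=0.24$. Lowering the bar to $t=0.48$ makes every item more valuable and raises the omniscient reward per item to $0.26$. But now $\alpha_0=1$, and $\CV$ falls to $0.02$ for every $\varepsilon>0$.
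\end{example}

When $\alpha_0$ is not safe, an optimal solution of \eqref{eq:program} may use beliefs at which the decision depends on the score. The owner would then like to place her good items where the scores matter. For two quality levels, a code prevents this. It has too few words for the owner to describe her items more accurately than intended. It also puts so many words in each message that a less accurate description cannot be decoded.

Rescale so that $V=\{0,1\}$, and identify a belief with the probability of quality $1$. Suppose that $\alpha_0>p$, and fix $\gamma>0$. By mixing an optimal solution of \eqref{eq:program} with full revelation, we may assume that $E[\acq(a)]=\alpha_0$. By Carath\'eodory's theorem, we may assume finite support. The solution is then a finite mixture of distributions with mean $p$ and at most two atoms. The function $\acq$ is right-continuous, and it is continuous at $p$ and at $1$. By moving the atoms slightly, we obtain a mixture, with weights $\lambda_j>0$, of mean-$p$ distributions on pairs
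\[
0<a_j^-<p<a_j^+<1 .
\]
It has $E[\val]\ge C-\gamma$ and $|E[\acq]-\alpha_0|\le\gamma$, and no $G_a(s)$ vanishes at an atom.

Split the items into groups of sizes $\lambda_jk+O(1)$, and define a reference law $\Pi$ as follows. Each item of group $j$ independently receives a \emph{label} $a\in\{a_j^-,a_j^+\}$ with mean $p$, then a quality with mean $a$, and then a score. Under $\Pi$, the pair $(\vec v,\vec s)$ has its true law. For a label vector $u$, with superscripts denoting groups, let
\[
\iota_j(u,\vec v)=\log\frac{\Pi(\vec v^{\,j}\,|\,u^j)}{\Pi(\vec v^{\,j})},\qquad
\iota(u,\vec s)=\log\frac{\Pi(\vec s\,|\,u)}{\Pi(\vec s)} .
\]
Let $\mu_j$ and $\mu$ be their means under $\Pi$. By data processing, $\mu\le\sum_j\mu_j$. For a label $a$, put
\[
\kappa(a)=\sum_s\bigl(R_1(s)-R_0(s)\bigr)\frac{aR_1(s)}{R_a(s)}\in[0,1),
\]
and fix $\kappa<1$ larger than all these numbers.

{\bf The Coded Mechanism (CM).} Fix $\delta>0$. A label vector is \emph{balanced} if, in each group, its label counts are within $k^{2/3}$ of their means. It \emph{fits} $\vec v$ if it is balanced and $\iota_j(u,\vec v)\le\mu_j+\kappa\delta k$ for all $j$. For each group $j$, draw $N_j=\lceil e^{\mu_j+\delta k}\rceil$ label vectors independently from $\Pi$. A \emph{word} is a choice of one of them for every group, so there are $N=\prod_jN_j$ words. Assign the words independently and uniformly to $M=\lceil Ne^{-\mu+\delta k}\rceil$ messages. This code is fixed and public. The informed owner selects word $u$ with probability
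\begin{equation}\label{eq:enc}
\frac{k}{k+1}\cdot\frac{\Pi(\vec v\,|\,u)\,\mathbf 1\{u\text{ fits }\vec v\}}{N\,\Pi(\vec v)}
\end{equation}
and sends its message. With the leftover probability $\ell(\vec v)$, she sends a uniform message. The uninformed owner always sends a uniform message.

\begin{theorem}\label{thm:cm}
If $|V|=2$ and $\varepsilon>0$, then $\CV=C$.
\end{theorem}

\begin{proof}
If $\alpha_0\le p$, both sides equal $W(p)$. So let $\alpha_0>p$. By Theorem~\ref{thm:upper}, it suffices to find a code for which CM has gain at most $(2\gamma+O(\delta))k$ and reward at least $(C-\gamma-O(\delta))k$, for all large $k$. We can then let $\delta$ and $\gamma$ tend to zero slowly, with $\delta$ small enough for each $\gamma$.

\emph{The reporting rule is valid.} Apart from the factor $k/(k+1)$, the sum of \eqref{eq:enc} over all words is a product over the groups. Factor $j$ is an average of $N_j$ independent variables in $[0,e^{\mu_j+\kappa\delta k}]$. Their mean is the $\Pi$-probability, given $\vec v$, that the labels of group $j$ fit. By Bernstein's inequality, the average is within $k^{-2}$ of this mean except with doubly exponentially small probability. So for a $1-o(1)$ fraction of codes, $\ell(\vec v)\ge0$ for all $\vec v$, and $E[\ell(\vec v)]=o(1)$.

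Let $Z_u=(M/N)e^{\iota(u,\vec s)}$. The posterior given $(m,\vec s)$ is a mixture with the following unnormalized weights:
\begin{itemize}
\item $\varepsilon$ on the SOM posterior $\Pi(\cdot\,|\,\vec s)$;
\item $(1-\varepsilon)E[\ell(\vec v)\,|\,\vec s]$ on the leftover reports;
\item $(1-\varepsilon)\frac{k}{k+1}Z_u\,\Pi(\text{fit}\,|\,u,\vec s)$ on $\Pi(\cdot\,|\,u,\vec s,\text{fit})$, for each balanced word $u$ of $m$.
\end{itemize}
The second weight does not depend on $m$ and tends to zero in probability.

\emph{Each message has few candidates.} Let $X_u=E[\min(1,Z_u)\,|\,\vec v]$. Call a balanced word a \emph{candidate} for $\vec v$ if $X_u\ge k^{-2}$. A word of the random code is independent of $(\vec v,\vec s)$. A change of measure and Hoeffding's inequality therefore give
\[
E[X_u]=\frac MN\,E_\Pi\Bigl[\min\Bigl(\frac NMe^{-\iota},1\Bigr)\Bigr]\le\frac MN\,e^{-2ck}
\]
for some $c>0$. So with probability $1-o(1)$ over the words and $\vec v$, we have $\sum_uX_u/M\le e^{-ck}$. Now assign the words to messages. A given message gets $L$ or more candidates with probability at most $(k^2e^{-ck})^L$. Let $\Sigma$ be the sum of $X_u$ over its other balanced words. Then $E[e^{k^2\Sigma}]\le\exp(2k^2e^{-ck})\le2$, so $\Pr[\Sigma>k^{-1/2}]\le2e^{-k^{3/2}}$. Since $M=e^{O(k)}$, a union bound over the messages applies for a large constant $L$.

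Also $E[e^{\iota_j}]=1$ for independent $u$ and $\vec v$. So with probability $1-o(1)$, all words satisfy $\iota_j(u,\vec v)\le\log(kN_j)$ for all $j$. Fix a valid code for which a $1-o(1)$ mass of vectors $\vec v$ has the following properties:
\begin{itemize}
\item every message has fewer than $L$ candidates and has $\Sigma\le k^{-1/2}$;
\item every word has $\iota_j(u,\vec v)\le\mu_j+\delta k+o(k)$ for all $j$;
\item the number of good items in each group is within $k^{2/3}$ of its mean;
\item given $\vec v$, the leftover weight is $o(1)$ with probability $1-o(1)$.
\end{itemize}
Consider such a vector $\vec v$ and any message. All estimates below are uniform in both.

\emph{Candidates are nearly honest.} Let $u$ be a candidate. In group $j$, let $z_jk$ be the number of good items with label $a_j^+$, minus its mean under $\Pi$. This number determines the joint counts of labels and qualities up to $o(k)$. Hence
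\[
\iota_j(u,\vec v)=\mu_j+A_jz_jk+o(k),\qquad E[\iota(u,\vec s)\,|\,\vec v]=\mu+\sum_jB_jz_jk+o(k),
\]
where
\[
A_j=\logit a_j^+-\logit a_j^->0,\qquad B_j=\sum_s\bigl(R_1(s)-R_0(s)\bigr)\log\frac{R_{a_j^+}(s)}{R_{a_j^-}(s)}>0 .
\]
The first identity gives $A_jz_j\le\delta+o(1)$. Since $X_u\ge k^{-2}$, the second identity and Hoeffding's inequality give $\sum_jB_jz_j\ge-\delta-o(1)$. Together these show that $|z_j|=O(\delta)$ for all $j$.

Draw $\vec s$ given $\vec v$, and then draw $\vec v\,'$ from $\Pi(\cdot\,|\,u,\vec s)$. If a fraction $b$ of the items with label $a$ is good in $\vec v$, then the expected fraction in $\vec v\,'$ is $a+\kappa(a)(b-a)$. So, up to $o(k)$,
\[
E[\iota_j(u,\vec v\,')]-\mu_j=z_jk\bigl[\kappa(a_j^+)(\logit a_j^+-\logit p)+\kappa(a_j^-)(\logit p-\logit a_j^-)\bigr].
\]
This is at most $\max_a\kappa(a)\,\delta k+o(k)$. By Hoeffding's inequality, $\Pi(\text{fit}\,|\,u,\vec s)=1-o(1)$ with probability $1-o(1)$.

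\emph{One explanation prevails.} Since $\Sigma\le k^{-1/2}$, the words that are not candidates have total weight $o(1)$ with probability $1-o(1)$. Given $\vec v$, the variable $\log Z_u$ is a constant plus a sum of $k$ independent bounded terms whose variances are bounded below. By the Berry--Esseen theorem, $|\log Z_u|>\log k$ with probability $1-o(1)$. In the same way, $|\log Z_u-\log Z_{u'}|>\log k$ with probability $1-o(1)$ if $u$ and $u'$ differ in at least $\sqrt k$ labels. So with probability $1-o(1)$, one of two cases holds.

In the first case, all candidates have $Z_u<1/k$. The posterior is within $o(1)$ of that of SOM in total variation, and the collector follows SOM. In the second case, the largest $Z_u$ among the candidates exceeds $k$. Then all but $o(1)$ of the posterior weight lies on candidates that differ from this word $u$ in fewer than $\sqrt k$ labels. On all but $L\sqrt k$ items, the collector follows the sign of $G_{u_i}(s_i)$.

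We apply the law of large numbers to SOM and to each of the fewer than $L$ candidates, using $|z_j|=O(\delta)$. In both cases, the number of acquired items is within $(\gamma+O(\delta))k$ of $\alpha_0k$ with probability $1-o(1)$. This holds for every message, so it bounds the gain of both kinds of owner. In the second case, the collector earns at least $(C-\gamma-O(\delta))k$ with probability $1-o(1)$. In the first case, his posterior probability that the owner is informed is $o(1)$. By Bayes' rule, the first case therefore has probability $o(1)$ when an informed owner reports as prescribed. This bounds the reward.
\end{proof}

The loss in Theorem~\ref{thm:upper} comes from the scores being private. It disappears if the owner reports after seeing them, because the argument of \cite{ch} then applies within each score class.

{\bf The Disclosure Mechanism (DM).} The scores are shown to the owner first. Let $k_s$ be the number of items with score $s$. Among these, an informed owner names her best $\lceil k_s\Pr[v>t\,|\,s]\rceil$ items. An uninformed owner names equally many at random.

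\begin{theorem}\label{thm:dm}
Assume (A1) and (A3). For all sufficiently small $\varepsilon\ge0$, DM has zero gain and regret $O(\sqrt k)$.
\end{theorem}

\begin{proof}
Given $\vec s$, the items within a class are exchangeable. So the report is uniform for both kinds of owner, and an item's posterior mean depends only on $\vec s$, on its class, and on whether it is named. All reports therefore lead to the same number of acquisitions.

For an informed owner, the named items of class $s$ differ from its good items by $O(\sqrt{k_s})$ items in expectation. If $k_s$ exceeds a constant and $\varepsilon$ is small, the collector thus acquires exactly the named items of that class. The smaller classes cost $O(1)$ in total.
\end{proof}

Theorem~\ref{thm:dm} includes the case of a single score, and its proof does not use the condition $E[v\,|\,s]\neq t$. So if $\alpha_0>p$, $\varepsilon>0$ is small, and $k$ is large, the collector is better off with no appraiser than with a private one.

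\section{Mechanisms for a Surely Informed Owner}
We now set $\varepsilon=0$ and show that commitment can still be worth $\Omega(k)$. Let $V=S=\{0,1\}$, $0<t<1$, and $q=1-p$. We again identify a belief with the probability of quality $1$. We do not need to exclude ties here.

The owner can no longer imitate an uninformed owner, but she can imitate an unusually lucky one. She passes each quality $v_i$ independently through a fixed channel to get a fake quality $v_i'$, and reports as prescribed for $\vec v\,'$. Let $\nu$ be the law of $(v_i',s_i)$, and let $b=\Pr[v_i=1\,|\,v_i']$. The law of $(\vec v\,',m,\vec s)$ has divergence $k\,\KL(\nu\|\pi)$ from $P(\vec v,m,\vec s)$. Given $v_i'$, the score $s_i$ has law $R_b$ and is independent of $a_i$. So Lemma~\ref{lem:kl} and \eqref{eq:bayes} give
\begin{equation}\label{eq:fake}
\KL(\hat\nu\,\|\,\pi)\le\KL(\nu\,\|\,\pi),\qquad
\hat\nu(0,s)=E\left[R_b(s)\frac{(1-a)R_0(s)}{R_a(s)}\right].
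\end{equation}
Call an item \emph{doubted} if $G_{a_i}(s)\le0$ for some $s$. All other items are acquired. Let $\Delta$ be the expected fraction of doubted items under the deviation. Then the prescribed report yields at least $(1-\Delta)k-\gain$ items. In expectation at most $pk$ of them are good, and each bad one costs $t$. Hence
\begin{equation}\label{eq:regret}
\text{regret}\ \ge\ t\bigl((q-\Delta)k-\gain\bigr).
\end{equation}

\begin{theorem}\label{thm:total}
Let $\varepsilon=0$, $p=r(1,1)=\frac12$, $r(0,1)=\varphi\in(0,\frac12)$, and $t\le\varphi/2$. Then SOM has regret $tk/2$. For every $k$, every credible mechanism has regret at least
\[
\Bigl(1-\frac{48}{\log_2(2/\varphi)}\Bigr)\frac{tk}2-t\cdot\gain .
\]
\end{theorem}

\begin{proof}
Since $E[v\,|\,s]\ge\frac13>t$ for both scores, SOM acquires everything. Let the owner take $v_i'=1$ for all $i$. Then $\KL(\nu\|\pi)\le\log4$. Since $\pi(0,1)=\varphi/2$, we also have $\KL(\hat\nu\|\pi)\ge\hat\nu(0,1)\log(2/\varphi)-\log2$. So $\hat\nu(0,1)\le3/\log_2(2/\varphi)$.

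A doubted item has odds $a/(1-a)\le2t/(1-t)$. After the score $1$, its odds are at most $t/(\varphi(1-t))\le1$. This score has probability at least $\frac14$, so $\hat\nu(0,1)\ge\Delta/8$. Now apply \eqref{eq:regret}.
\end{proof}

That instance has a large likelihood ratio. The next result shows that an arbitrarily weak appraiser can also cause linear regret, and it locates the threshold at which this becomes possible.

\begin{theorem}\label{thm:half}
Let $\varepsilon=0$, and let each score be wrong with probability $\eta\in(0,\frac12)$.
\begin{enumerate}
\item If $p>\frac12$, there are $c,t_0>0$ such that, for all $t<t_0$ and all $k$, every credible mechanism has regret at least $t(ck-\gain)$.
\item If $p<\frac12$, then for every $t$ and all large $k$, some credible mechanism has regret $O(\sqrt k)$ and gain $e^{-\Omega(k)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
First, let $p>\frac12$. In this part, constants depend only on $p$ and $\eta$. Give $\mathbb R^S$ the inner product
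\[
\langle f,g\rangle=\sum_sf(s)g(s)\Bigl(\frac1{qR_0(s)}+\frac1{pR_1(s)}\Bigr).
\]
Let $J=1/p+1/q$ and $\chi=\sum_sR_1(s)^2/R_0(s)-1>0$. By the symmetry of the scores,
\[
\langle R_0,R_1\rangle=J,\qquad\|R_0\|^2=J+\chi/p,\qquad\|R_1\|^2=J+\chi/q .
\]
So $\theta=\|R_0\|/\|R_1\|<1$. Put $\lambda=J/\|R_1\|^2\in(0,1)$. For a small $x>0$, choose the deviation with
\[
\Pr[v_i=0,\,v_i'=1]=x,\qquad\Pr[v_i=1,\,v_i'=0]=\lambda x .
\]
Let $z=\nu(0,\cdot)-\pi(0,\cdot)=-x(R_0-\lambda R_1)$, and define $\hat z$ from $\hat\nu$ in the same way. The laws $\nu$, $\hat\nu$, and $\pi$ have the same score marginal. Hence $\KL(\nu\|\pi)=\frac12\|z\|^2+O(\|z\|^3)$, and likewise for $\hat\nu$. By \eqref{eq:fake} and Pinsker's inequality, $\|\hat z\|=O(x)$, and then $\|\hat z\|\le\|z\|+O(x^2)$.

Let $D$ be the linear functional with $D(R_0)=0$ and $D(R_1)=1$. If $\psi$ is the angle between $R_0$ and $R_1$, then $D$ has norm $1/(\|R_1\|\sin\psi)$, and $\|z\|=x\|R_0\|\sin\psi$. Therefore
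\begin{equation}\label{eq:Dupper}
D(\hat z)\le\theta x+O(x^2).
\end{equation}
Explicitly, $D(f)=\frac{\eta(1-\eta)}{1-2\eta}\bigl(\frac{f(1)}{R_0(1)}-\frac{f(0)}{R_0(0)}\bigr)$. Substituting \eqref{eq:fake} gives
\[
D(\hat z)=E\left[(1-a)(b-a)\frac{\eta(1-\eta)}{R_a(0)R_a(1)}\right].
\]
The last fraction lies in $(0,1]$, so the expression in brackets is at least $-(1-b)^2/4$. For a doubted item we have $a=O(t)$, and the expression equals $b-O(t)$.

The variable $b$ equals $b_1=1-O(x)$ if $v_i'=1$, and $b_0=\lambda x/\Pr[v_i'=0]$ otherwise. For a random item, let $u_1=\Pr[v_i'=1,\text{ doubted}]$ and $u_0=\Pr[v_i'=0,\text{ not doubted}]$. For small $x$ we have $b_0+\frac14\le b_1$, and so
\begin{align*}
D(\hat z)&\ge b_1u_1+b_0(\Pr[v_i'=0]-u_0)-u_0/4-O(x^2+t)\\
&\ge\lambda x+b_1(u_1-u_0)-O(x^2+t).
\end{align*}
Also $\Delta=q-(1-\lambda)x+u_1-u_0$. Put $c=(1-\theta)x/2$. If $\Delta\ge q-c$, then $D(\hat z)\ge x-c-O(x^2+t)$. This contradicts \eqref{eq:Dupper} once we fix $x$ small and then take $t$ small. So $\Delta<q-c$, and \eqref{eq:regret} proves the first part.

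Next, let $p<\frac12$. The owner always names the set $T$ of her best $K=\lceil pk\rceil$ items. We show that no report is likely to get an item outside $T$ acquired. For $y\ge q$, put $g=1-q/y$ and $y'=1-py/q$. Given $Y=y$, the items in $T$ are good, and the others are good with probability $g$. Given $Y=y'$, the items outside $T$ are bad, and those in $T$ are bad with probability $g$. In both cases the one item at the cut is an exception, which changes the likelihood by a bounded factor.

Let $h$ be the total number of scores equal to $1$. By the symmetry of the scores, the log-likelihood ratio of $y$ against $y'$ is
\[
(h-K)\log\frac{R_g(1)}{R_0(1)}+(k-K-h)\log\frac{R_g(0)}{R_0(0)}+O(1),
\]
whichever set $T$ was named. If $|h-E[h]|\le\zeta k$, this equals $-k(q-p)\KL(R_0\|R_g)+O(\zeta k+1)$.

The prior density of $Y$ is proportional to $y^{k-K-1}(1-y)^K$. Note that $y'\in[1-p/q,\,q]$. With $\tau=y/q$, the ratio of the densities at $y$ and $y'$ is therefore at most a constant times
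\[
\exp\bigl(k\,\KL(p\,\|\,p\tau)-k\,\KL(q\,\|\,q\tau)\bigr),
\]
where the divergences are between Bernoulli laws. The function $u\mapsto\KL(u\|u\tau)$ is convex, nonnegative, and zero at $0$. It is thus nondecreasing, and the ratio is $O(1)$.

Fix a small $\delta>0$, and then a small $\zeta>0$. If $|h-E[h]|\le\zeta k$, the posterior density at each $y\ge q+\delta$ is at most $e^{-\Omega(k)}$ times the density at $y'$. The map $y\mapsto y'$ is affine, so $P(Y\ge q+\delta\,|\,T,\vec s)=e^{-\Omega(k)}$ for every $T$. By Lemma~\ref{lem:top} and (A1), each item outside $T$ then has posterior mean $O(\delta+1/k)<t$. The condition on $h$ fails with probability $e^{-\Omega(k)}$. So no reporting rule yields more than $K+e^{-\Omega(k)}$ items.

Finally, the event $|Y-q|>\delta$ has probability $e^{-\Omega(k)}$. Under the prescribed report, Markov's inequality shows that its posterior probability is $e^{-\Omega(k)}$, except with probability $e^{-\Omega(k)}$. By Lemma~\ref{lem:top}, the collector then acquires exactly $T$. The bounds on gain and regret follow as in Theorem~\ref{thm:sm}.
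\end{proof}

\section{Conclusion and Future Work}
We studied item acquisition by a collector who always acts on his posterior. If the owner may be uninformed, private scores give her the outcome of the Score-Only Mechanism as an outside option. Under (A1)--(A3), and allowing $o(k)$ gain, commitment is asymptotically unnecessary exactly when she weakly prefers the omniscient outcome to this option. When she does not, and she is rarely uninformed, the collector can recover the loss by asking for her report after releasing the scores.

Three questions remain open.

\emph{Exact incentives.} In the Shortlist Mechanism, owners with exponentially rare quality vectors need not be best-responding. We do not know whether $\alpha_0<p$ always permits regret $o(k)$ with zero gain.

\emph{More quality levels.} The credible value is undetermined when $|V|\ge3$ and $\alpha_0\in(p,1)$ is not safe. The Coded Mechanism relies on each group having only one direction of misreporting.

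\emph{Surely informed owners.} For $\varepsilon=0$, the condition $\alpha_0\le p$ remains sufficient by Theorem~\ref{thm:sm}. Theorem~\ref{thm:half} shows that it is not necessary, and also that some condition is needed. We do not know the exact boundary for general instances.

\end{document}
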